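# On the Length and Entropy of the Alternating Least Squares Iteration for Rank-One Tensor Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The alternating least squares method for rank-one approximation to a real tensor is known to converge along a path of finite length. This paper asks whether that length is bounded independently of the starting point, as it is for the associated gradient flow. For almost all tensors of format $I_1\times\cdots\times I_k$, with all $I_\ell\ge2$, the answer is yes if the largest of the numbers $I_\ell-1$ is at least the sum of the others. In every other format the answer is no on a nonempty open set of tensors. On such a set the iteration even has positive topological entropy, except in the formats $2\times2\times2$, $2\times2\times2\times2$, and $3\times3\times3$, where the entropy is generically zero. For a generic $n\times\cdots\times n$ tensor of order at least three, the length is bounded exactly when the tensor has no zero divisors, which forces $n=2$, $4$, or $8$.

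**Key words.** rank-one tensor approximation, alternating least squares, path length, topological entropy, division algebra

**AMS subject classifications.** 15A69, 65K10, 37B40, 37N30

## 1. Introduction

A nonzero tensor $T\in\mathbb R^{I_1\times\cdots\times I_k}$, with $k\ge2$ and all $I_\ell\ge2$, defines the function

$$\lambda(u)=\langle T,u^{(1)}\otimes\cdots\otimes u^{(k)}\rangle$$

on a product of unit spheres. Its maximizers give the best rank-one approximations to $T$. The alternating least squares (ALS) method, also called the high-order power method, maximizes $\lambda$ over one vector at a time in cyclic order.

The behavior of a single run is well understood. Mohlenkamp [11] showed that the increments tend to zero and raised the possibility of iterates spiraling toward a limit circle. Wang and Chu [16], guided by the gradient flow of $\lambda$, proved convergence for generic tensors. Uschmajew [14] proved that every run has finite length, for every tensor. Hu and Li [7] gave an explicit eventual rate and proved R-linear convergence for almost all tensors.

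Gradient flows have a stronger property. On a compact set, the trajectories of an analytic gradient flow have *uniformly* bounded length [10]. Josz [8] proved the corresponding statement for gradient descent with small steps on definable functions. It is natural to ask whether ALS shares this property:

> For a fixed generic tensor, is there a bound, independent of the starting point, on how far the ALS iterates can travel?

Counting sweeps would not address this question, since even the matrix power method can linger near a saddle point for as long as we please. To our knowledge the question has not been considered before.

Put $d_\ell=I_\ell-1$ and $d=\sum_\ell d_\ell$. Following the terminology of hyperdeterminants [5], call the format *interior* if

$$2\max_\ell d_\ell<d.$$

Call the interior formats $2\times2\times2$, $2\times2\times2\times2$, and $3\times3\times3$ *exceptional*. Our main result, Theorem 3.9, says that the length is bounded for almost all tensors if and only if the format is not interior. It also says that every nonexceptional interior format contains a nonempty open set of tensors for which the number of distinguishable runs grows exponentially with the number of sweeps.

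For equal dimensions and $k\ge3$, Theorem 3.4 decides the question for almost every individual tensor. In particular, the length is unbounded for *almost all* $n\times n\times n$ tensors unless $n\in\{2,4,8\}$. For almost all $3\times3\times3$ tensors, Theorem 3.6 shows that limit circles do occur when the iteration is run backward from a small objective value.

The argument has four steps.

1. A run can be long only if it spends many sweeps near the level $\lambda=0$.
2. Limits of such runs solve a purely algebraic recurrence. We call its solutions *null chains*.
3. Regular null chains are followed by true runs for arbitrarily many sweeps, even after $T$ is perturbed.
4. Four explicit tensors, together with simple operations on formats, supply exponentially many regular chains in every nonexceptional interior format.

Some ingredients are classical. For equal dimensions, the recurrence in step 2 is the passage from kernel to cokernel that goes back to Cayley; see [4]. Its connection with elliptic curves appears in Artin, Tate, and Van den Bergh [1] and in Bhargava and Ho [2]. The simplest null chain has the pattern of Powell's six-step cycle for coordinate descent [13], although his objective is different and his iterates do not converge. Step 3 adapts the sequence-space approach to shadowing [12].

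Our results concern the worst starting points. Every run still converges, and for generic tensors a run of length $N$ must start at an objective value exponentially small in $N$. Also, the open sets above cannot in general be replaced by sets of full measure, as section 5.4 shows.

## 2. Preliminaries

Throughout, "almost all" refers to Lebesgue measure. The letters $c,C$ denote positive constants that may depend on the tensor but not on the starting point.

### 2.1. ALS as a recurrence

We list the vectors in a single sequence $(x_j)$, where $x_j$ belongs to mode $j$ modulo $k$, and write $u_{[p]}=(x_{pk+1},\dots,x_{pk+k})$. Let $g_j$ be the contraction of $T$ with $x_{j-k+1},\dots,x_{j-1}$, each in its own mode, and put $\lambda_j=\langle g_j,x_j\rangle$. For any sequence of vectors,

$$\langle g_j,x_{j-k}\rangle=\langle g_{j-1},x_{j-1}\rangle=\lambda_{j-1}.\tag{2.1}$$

The ALS update is $x_j=g_j/\|g_j\|$. Since signs are immaterial, we define a *run* to be a sequence $(x_j)_{j\ge1}$ of unit vectors such that $\lambda_k\ne0$ and

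$$g_j=\lambda_jx_j\tag{2.2}$$

for $j>k$. Whenever (2.2) holds, (2.1) gives

$$\lambda_{j-1}=\lambda_j\langle x_j,x_{j-k}\rangle;\tag{2.3}$$

compare [16, (3.4)]. Thus $|\lambda_j|$ is positive and nondecreasing along a run, and a run agrees up to signs with the ALS iterates from $u_{[0]}$. A *complete run* is a sequence of unit vectors indexed by $\mathbb Z$ that satisfies (2.2) with $\lambda_j\ne0$ for all $j$.

### 2.2. Length and entropy

We regard $u_{[p]}$ as a point of $\mathcal P=\prod_\ell\mathbb{RP}^{d_\ell}$. The distance between the lines through unit vectors $x,y$ is $\min\|x\pm y\|$, and $\mathcal P$ carries the Euclidean product of these distances. Put

$$\mu_p=|\lambda(u_{[p]})|,\qquad \Delta_p=\operatorname{dist}(u_{[p+1]},u_{[p]}).$$

The *length* of a run is $\sum_{p\ge0}\Delta_p$. Let $L(T)$ be the supremum of the lengths of all runs.

Since $|\langle x,y\rangle|=1-\frac12\operatorname{dist}(x,y)^2$ for unit vectors,

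$$\prod_{\ell=1}^k\big|\langle u^{(\ell)}_{[p+1]},u^{(\ell)}_{[p]}\rangle\big|\le e^{-\Delta_p^2/2},\qquad\text{so that}\quad \mu_p\le e^{-\Delta_p^2/2}\mu_{p+1}\ \text{ along a run}.\tag{2.4}$$

Let $\nabla\lambda$ denote the gradient on the product of spheres. It is Lipschitz, and its $\ell$th block vanishes just after mode $\ell$ is updated. Hence every run satisfies

$$\|\nabla\lambda(u_{[p]})\|+\|\nabla\lambda(u_{[p+1]})\|\le C\Delta_p.\tag{2.5}$$

Let $S(N,\delta)$ be the largest number of runs such that any two are more than $\delta$ apart at some sweep $0\le p<N$. The *topological entropy* of the iteration is

$$h(T)=\lim_{\delta\to0}\limsup_{N\to\infty}\frac1N\log S(N,\delta).$$

### 2.3. Null chains

A *null chain* of $T$ is a sequence $(x_j)_{j\in\mathbb Z}$ of nonzero vectors with $g_j=0$ for all $j$. This notion is unaffected by rescaling the vectors or changing bases in the modes. The null chains form a compact subset of $\mathcal P^{\mathbb Z}$, on which the shift by one sweep acts.

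**Lemma 2.1.** *The number $h(T)$ is at most the entropy of the shift on the null chains. It is zero if there are none.*

*Proof.* The number $h(T)$ is the entropy of the shift on the closure of the set of runs in $\mathcal P^{\mathbb N}$, and hence on the two-sided extension of that closure. Relations (2.2) and (2.4) hold on this extension by continuity.

For any invariant probability measure, $\mu_p\le\mu_{p+1}$ and the two sides have equal integrals. So $\mu_p$ is almost surely independent of $p$. If its value is positive, the sequence is constant by (2.4). If it is zero, the sequence is a null chain by (2.2). The variational principle, which identifies topological entropy with the supremum of the entropies of invariant measures [15], completes the proof. □

## 3. Length and entropy of the iterates

### 3.1. Bounded length

The first lemma is a standard use of the Łojasiewicz inequality, in the spirit of [8, 14].

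**Lemma 3.1.** *For every $T$ and $\varepsilon>0$, the runs with $\mu_0\ge\varepsilon$ have uniformly bounded length.*

*Proof.* Near each critical point $v$, the Łojasiewicz inequality gives $\|\nabla\lambda\|\ge c|\lambda-\lambda(v)|^\theta$ for some $\theta\in(0,1)$. By compactness, the set $\Sigma$ of critical values is finite, and for a suitable $\theta\in(0,1)$ we have everywhere

$$\|\nabla\lambda\|\ge c\,\rho(\lambda)^\theta,\qquad \rho(t)=\operatorname{dist}(t,\Sigma).$$

We may choose signs so that $\lambda>0$ along the run. By (2.4), $\Delta_p^2\le2(\mu_{p+1}-\mu_p)/\varepsilon$. Together with (2.5), this yields

$$\Delta_p\max\{\rho(\mu_p),\rho(\mu_{p+1})\}^\theta\le C\varepsilon^{-1}(\mu_{p+1}-\mu_p).$$

At most $|\Sigma|$ of the intervals $(\mu_p,\mu_{p+1})$ contain the midpoint of two consecutive critical values. Each of these sweeps contributes at most $\sqrt{2k}$. For every other sweep, the maximum of $\rho$ on $[\mu_p,\mu_{p+1}]$ is attained at an endpoint, so

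$$\Delta_p\le C\varepsilon^{-1}\int_{\mu_p}^{\mu_{p+1}}\rho(t)^{-\theta}\,dt.$$

These integrals sum to at most $\int_0^{\|T\|_F}\rho(t)^{-\theta}\,dt<\infty$. □

**Lemma 3.2.** *If $T$ has no null chain, then $L(T)<\infty$.*

*Proof.* Suppose that for every $N$ some run has $\mu_{2N}<1/N$. Shift this run by $N$ sweeps and pass to a pointwise convergent subsequence. By (2.2), the limit is a null chain. Hence there are $N$ and $\varepsilon>0$ such that $\mu_N\ge\varepsilon$ for all runs. Apply Lemma 3.1 from sweep $N$ on. □

Call $T$ *nondegenerate* if $0$ is not a critical value of $\lambda$. This is an open condition. It holds for almost all $T$, because $\lambda(u)=0$ and $\nabla\lambda(u)=0$ impose $d+1$ independent linear conditions on $T$, while $u$ ranges over a manifold of dimension $d$.

**Lemma 3.3.** *If $T$ is nondegenerate, there are $\eta,\delta>0$ such that $\mu_p<\eta$ implies $\Delta_p\ge\delta$ along any run. Every run has length at most $C(1+\log(\|T\|_F/\mu_0))$.*

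*Proof.* For small $\eta$, the gradient is bounded away from zero on $\{|\lambda|\le\eta\}$. So (2.5) gives the first claim. If $\mu_0<\eta$, then by (2.4) at most $1+2\delta^{-2}\log(\eta/\mu_0)$ indices satisfy $\mu_p<\eta$. Lemma 3.1 bounds the rest of the run. □

### 3.2. Backward iteration

Suppose that $k\ge3$ and all $I_\ell=n$. Then $T$ defines a product of $k-1$ vectors of $\mathbb R^n$. We say that $T$ has *zero divisors* if its contraction with some nonzero real vectors in modes $2,\dots,k$ vanishes.

Let $W_j$ be the $n\times n$ matrix obtained by contracting $T$ with $x_{j-k+2},\dots,x_{j-1}$, oriented so that

$$g_j=W_jx_{j-k+1},\qquad g_{j+1}=W_j^\top x_j.\tag{3.1}$$

The diagonal tensor shows that, outside a proper algebraic set of tensors, none of the polynomials $\det W_j$ vanishes identically. The hypotheses below therefore hold on an open set of full measure.

**Theorem 3.4.** *Let $T\in\mathbb R^{n\times\cdots\times n}$ be nondegenerate and of order $k\ge3$, with $\det W_j\not\equiv0$ for all $j$. Then $L(T)<\infty$ if and only if $T$ has no zero divisors.*

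*Consequently, $L(T)=\infty$ for almost all $T$ if $n\notin\{2,4,8\}$. If $n\in\{2,4,8\}$, each alternative occurs on a nonempty open set.*

*Proof.* Without zero divisors there is no null chain, and Lemma 3.2 applies.

For the converse, consider the backward step

$$(x_{j-k+2},\dots,x_j)\longmapsto(x_{j-k+1},\dots,x_{j-1}),\qquad x_{j-k+1}=\frac{W_j^{-1}x_j}{\|W_j^{-1}x_j\|}.$$

It is a diffeomorphism between open subsets of full measure in $(\mathbb{RP}^{n-1})^{k-1}$. Thus almost every $(x_{2-k},\dots,x_0)$ admits infinitely many backward steps. These produce (2.2), with $\lambda_j\ne0$, for all $j\le0$. Continuing forward by ALS gives a complete run.

If $T$ has zero divisors, the condition $\|g_1\|<\eta$ defines a nonempty open set of tuples $(x_{2-k},\dots,x_0)$. Choose our tuple in this set. Then $|\lambda_0|<\eta$ by (2.1), so Lemma 3.3 gives $\Delta_p\ge\delta$ for all $p<0$. The run starting at $u_{[-N]}$ has length at least $N\delta$.

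If $T$ has no zero divisors, fixing $k-3$ of the factors gives a bilinear product on $\mathbb R^n$ without zero divisors. By the theorem of Bott and Milnor [3] and Kervaire [9], such a product exists only for $n=1,2,4,8$.

For $n=2,4,8$, iterated multiplication of complex numbers, quaternions, or octonions has no zero divisors. This property is open by compactness. On the other hand, consider the product of $y,z,\dots$ given by $(y_1z_2,y_2z_1,\dots,y_nz_1)$ times the first entries of the remaining factors. It vanishes at $(e_1,\dots,e_1)$ with surjective derivative, so all nearby tensors have zero divisors. □

### 3.3. The exceptional formats

**Lemma 3.5.** *In each exceptional format, $h(T)=0$ for almost all $T$.*

*Proof.* Square matrices of corank at least two have codimension four, whereas the lines defining $W_j$ vary in dimension $(k-2)(n-1)\le2$. So for almost all $T$, every $W_j$ has corank at most one. By Sard's theorem, for almost all $T$ the set

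$$\Gamma=\{g_k=0\}\subset(\mathbb{RP}^{n-1})^{k-1}$$

is empty or a compact manifold of dimension $(k-1)(n-1)-n\le1$.

By (3.1), in a null chain $x_{j-k+1}$ spans $\ker W_j$ and $x_j$ spans $\ker W_j^\top$. Each point of $\Gamma$ therefore extends uniquely, in both directions, to a null chain of lines. Thus the shift on null chains is conjugate to a homeomorphism of $\Gamma$. Homeomorphisms of finite sets and of finite unions of circles have zero entropy [15]. Apply Lemma 2.1. □

**Theorem 3.6.** *For almost all $T\in\mathbb R^{3\times3\times3}$ there are complete runs with $\mu_0<\eta$, where $\eta$ is as in Lemma 3.3. For each such run, the accumulation points of $u_{[p]}$ as $p\to-\infty$ form one or two smooth closed curves in $\mathcal P$.*

*Proof.* Existence follows from the proof of Theorem 3.4.

Let $\mathcal U$ be the Zariski open set of complex tensors for which, in each mode, contraction with any nonzero vector has rank at least two and the determinant of this contraction is not identically zero. For $T\in\mathcal U$, the preceding argument identifies complex null chains with the points $x_1$ of the plane cubic

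$$E_T=\{x:\det T(x,\cdot,\cdot)=0\}.$$

The shift becomes an automorphism $\sigma_T$ of $E_T$, jointly continuous in $T$ and $x$.

We claim that $\sigma_T$ has infinite order for almost all real $T$. The set $Z_m=\{T\in\mathcal U:\sigma_T^m=\mathrm{id}\}$ is constructible. If it were Zariski dense, it would be dense in the Euclidean topology. Every point of $E_T$ is a limit of points of $E_{T'}$ as $T'\to T$, so continuity would give $Z_m=\mathcal U$.

But consider the tensor with entries $1$ at the even permutations of $(1,2,3)$, entries $-2$ at the odd permutations, and zeros elsewhere. Its contraction with $(a,b,c)$ has determinant $-7abc$ and principal $2\times2$ minors $2a^2,2b^2,2c^2$, so it belongs to $\mathcal U$. Each step of a null chain sends $(1,t,0)$ to $(1,2t,0)$, so its automorphism has infinite order. Hence every $Z_m$ lies in a proper algebraic set, which proves the claim.

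By Bertini's theorem, $E_T$ is generically smooth and so has genus one. Its real part consists of one or two circles. The translations have finite index in its automorphism group. Therefore some power of $\sigma_T$ is a translation of infinite order that preserves each real circle. It preserves the real holomorphic differential and has no periodic points, so it acts on each circle as an irrational rotation.

Finally, Lemma 3.3 and (2.4) give $\mu_p\to0$ as $p\to-\infty$. The limits of the shifts of our run toward the past thus form a nonempty closed invariant set of null chains. Since irrational rotations have dense orbits, this set is a union of real circles of $E_T$. The map $x_1\mapsto(x_1,x_2,x_3)$ embeds these circles in $\mathcal P$. □

### 3.4. Shadowing of null chains

For unequal dimensions the backward step is unavailable, and we perturb null chains instead. Write $Dg_j\,\xi$ for the first variation of $g_j$ under a perturbation $\xi=(\xi_j)$ of a null chain. Call a sequence $r=(r_j)$ *compatible* if

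$$\langle r_j,x_{j-k}\rangle=\langle r_{j-1},x_{j-1}\rangle\qquad\text{for all }j.\tag{3.2}$$

Differentiating (2.1) shows that $(Dg_j\,\xi)$ is always compatible. Sequences carry the supremum norm.

A family $K$ of null chains is *regular* if there is one constant $C$ such that every chain in $K$ has the following properties.

- **(R1)** For all $j$ and $p$, we have $1/C\le\|x_j\|\le C$ and $\Delta_p\ge1/C$.
- **(R2)** For each bounded compatible $r$, the equations $Dg_j\,\xi=r_j$, $j\in\mathbb Z$, have a solution with $\|\xi\|\le C\|r\|$.

By multilinearity, regularity survives normalization of the vectors and changes of basis. Adding multiples of $x_j$ to $\xi_j$ changes none of the variations, since all $g_j$ vanish.

**Lemma 3.7.** *Let $K$ be a regular family for $T_0$ on which $|\langle x_j,x_{j-k}\rangle|$ is bounded away from zero. For every sufficiently small $\varepsilon>0$ there are a neighborhood of $T_0$ and a constant $c>0$ with the following property. For each $T$ in the neighborhood and each $x\in K$, there is a complete run $(v_j)$ of $T$ such that*

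$$\operatorname{dist}(v_j,x_j)\le\varepsilon\quad(j\le0),\qquad \mu_{-p}\ge c^{\,p}\quad(p\ge1).$$

*Proof.* Normalize the $x_j$. All constants below are independent of $x\in K$. Let $\mathcal B$ be the Banach space of bounded sequences with $\xi_j\perp x_j$. Put $\tilde x=x+\xi$ and define a polynomial map $\Phi_T:\mathcal B\to\mathcal B$ by

$$\Phi_T(\xi)_j=g_j(\tilde x)-\langle g_j(\tilde x),x_j\rangle\,\tilde x_j,$$

where the contractions are those of $T$. The derivative of $\Phi_{T_0}$ at $0$ sends $\xi$ to the sequence of projections of $Dg_j\,\xi$ onto $x_j^\perp$.

We first show that this derivative is onto. Given $b\in\mathcal B$, the sequence $r_j=b_j+a_jx_j$ is compatible precisely when

$$a_{j-1}=\langle x_j,x_{j-k}\rangle a_j+\langle b_j,x_{j-k}\rangle.$$

By (R1) and the first inequality in (2.4), the product of the coefficients over a sweep has modulus at most $e^{-1/(2C^2)}$. Summing from $+\infty$ gives a solution with $\|a\|\le C'\|b\|$. Now (R2) supplies a preimage of $b$ of norm at most $C''\|b\|$.

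The derivative of $\Phi_T$ is Lipschitz in $(T,\xi)$ on bounded sets, uniformly in $x$. We may therefore apply the iteration of Graves [6], which repeatedly corrects $\xi$ by such a preimage of the current residual. For small $\varepsilon$, it gives $\gamma>0$ such that $\Phi_T(\xi)=b$ has a solution with $\|\xi\|\le\varepsilon$ whenever $\|T-T_0\|_F\le\gamma$ and $\|b\|\le\gamma$.

Next we choose $b$ so that the objective values in the past are nonzero. Since $\Delta_{-1}\ge1/C$, there is $i\in\{1,\dots,k\}$ for which the projection $w$ of $x_{i-k}$ onto $x_i^\perp$ has norm at least $1/(C\sqrt{2k})$. Take $b_i=\gamma w/\|w\|$ and $b_j=0$ for $j\ne i$. Solve $\Phi_T(\xi)=b$, and let $v_j=\tilde x_j/\|\tilde x_j\|$.

The sequence $v$ satisfies (2.2), and hence (2.3), for every $j\ne i$. For small $\varepsilon$, all its increments $\Delta_p$ exceed $1/(2C)$. Since its values $\lambda_j$ are bounded, iterating (2.3) over $j>i$ forces $\lambda_i=0$.

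Write $g_i(\tilde x)=b_i+a\tilde x_i$. This vector is orthogonal to $\tilde x_i$, so $|a|\le\gamma\varepsilon$. By (2.1),

$$\lambda_{i-1}(\tilde x)=\langle b_i+a\tilde x_i,\tilde x_{i-k}\rangle\ge\gamma(\|w\|-3\varepsilon),$$

which is bounded away from zero for small $\varepsilon$. The numbers $|\langle v_j,v_{j-k}\rangle|$ are also bounded away from zero. Thus (2.3) gives $\lambda_j(v)\ne0$ for all $j\le0$, with the stated exponential lower bound. Keep $v_j$ for $j\le0$ and continue forward by ALS. □

The existence of suitable families is proved in the appendix.

**Theorem 3.8.** *Every nonexceptional interior format contains a tensor with a shift-invariant family $K$ satisfying the hypotheses of Lemma 3.7 and the following condition. For some $\delta>0$ and every $N$, there are $2^N$ chains in $K$, any two of which are more than $\delta$ apart at some sweep $0\le p<6N$.*

### 3.5. Classification of formats

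**Theorem 3.9.** *Let $k\ge2$ and $I_1,\dots,I_k\ge2$.*

1. *If the format is not interior, then $L(T)<\infty$ and $h(T)=0$ for almost all $T$.*
2. *If the format is exceptional, then $h(T)=0$ for almost all $T$, but $L(T)=\infty$ on a nonempty open set.*
3. *In every other format there is a nonempty open set on which $L(T)=\infty$ and $h(T)\ge\frac16\log2$.*

*Proof.* In the first case, $d_i\ge d-d_i$ for some mode $i$. The equation $g_i=0$ imposes $d_i+1$ independent linear conditions on $T$, while the vectors in the other modes range over a manifold of dimension $d-d_i$. So almost every $T$ has no null chain, and Lemmas 2.1 and 3.2 apply.

The second case follows from Theorem 3.4 and Lemma 3.5.

In the third case, apply Lemma 3.7 to the family of Theorem 3.8, with $\varepsilon$ small compared with $\delta$ and $1/C$. Shift the $2^N$ chains so that they are separated on $-6N\le p<0$. The corresponding runs, started at sweep $-6N$, give $S(6N,\delta/2)\ge2^N$. Each has length at least $(6N-1)/(2C)$. □

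These last runs start at an objective value of at least $c^{6N}$. Hence the bound in Lemma 3.3 is sharp: for every nondegenerate tensor in this open set, the supremum of the lengths of runs with $\mu_0\ge\varepsilon$ has exact order $\log(1/\varepsilon)$ as $\varepsilon\to0$.

## 4. Conclusion

Away from the level $\lambda=0$, the ALS method has uniformly bounded length, like the gradient flow. Near that level it can follow null chains for arbitrarily many sweeps. We have determined the formats in which this makes the length unbounded on an open set of tensors, and those in which it makes the entropy positive on an open set.

Theorem 3.4 and Proposition 5.2 below decide the finiteness of $L(T)$ for almost every tensor in two families of formats. Whether the converse of Lemma 3.2 holds for almost every tensor in every format remains open.

## 5. Appendix: Proof of Theorem 3.8

We describe a format by its *type* $(d_1,\dots,d_k)$ and temporarily allow $d_\ell=0$. A *seed* is a tensor with a shift-invariant regular family that has, in suitable bases, the following properties.

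- Every vector of every chain has first coordinate $1$.
- A distinguished coordinate $s$, with value $s_p$ in sweep $p$, satisfies $|s_{p+1}-s_p|\ge c$.
- For every $N$ there are $2^N$ chains, any two of which differ by at least $c$ in some $s_p$ with $0\le p<6N$.

A seed gives Theorem 3.8 for its type. Indeed, change bases so that all coordinates except the first are multiplied by a small constant. Then $\langle x_j,x_{j-k}\rangle\ge\frac12$ throughout the family.

Our four basic seeds have the form $y^\top Mz$. Along their chains $y$ and $z$ are standard basis vectors, so the sum of the entries can serve as the first coordinate. Dots denote variations. To verify (R2), we repeatedly use the fact that the residual $(Dg_j\,\xi-r_j)$ is itself compatible.

### 5.1. Matrix pencils

Take the modes in the order $y,z,(1,s)$, and let

$$M(s)=\operatorname{diag}(s-a_1,\dots,s-a_\nu)\oplus M_0(s).$$

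Here the $a_i$ are distinct, and the pencil $M_0$, which may be absent, has no real or infinite eigenvalue. The null chain equations are

$$M(s_p)z_p=0,\qquad M(s_p)^\top y_{p+1}=0,\qquad y_p^\top M(\cdot)z_p\equiv0.$$

Up to scaling, their solutions are exactly

$$y_p=e_{i_{p-1}},\qquad z_p=e_{i_p},\qquad s_p=a_{i_p},\qquad i_p\ne i_{p-1}.\tag{5.1}$$

These chains satisfy (R1). With $i=i_p$ and $D_i=M(a_i)$, the linearized equations at the $y$- and $z$-steps of sweep $p+1$ are

$$D_i\dot z_p+\dot s_pe_i=r^y_{p+1},\qquad D_i^\top\dot y_{p+1}+\dot s_pe_i=r^z_{p+1}.\tag{5.2}$$

By (3.2), the two right sides have the same $i$th entry. Both $D_i$ and $D_i^\top$ have range $e_i^\perp$, so (5.2) has a solution bounded by $C\|r\|$. By compatibility, the residual in the third mode is then orthogonal to both $(1,s_p)$ and $(1,s_{p+1})$. It therefore vanishes, which proves (R2).

Taking $\nu=3$ without $M_0$ gives a seed of type $(2,2,1)$.

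### 5.2. Three more seeds

**Types $(3,3,2)$ and $(2,2,1,1)$.** Let

$$M(s,t)=\operatorname{diag}(s-1,\dots,s-n)+tB(s).$$

For the first type, take $n=4$ with modes $y,z,(1,s,t)$. For the second, take $n=3$ with modes $y,z,(1,t),(1,s)$. The respective matrices are

$$B=\begin{pmatrix}0&0&2&3\\0&0&0&1\\0&-1&0&1\\1&1&1&0\end{pmatrix},\qquad B(s)=\begin{pmatrix}1&s-1&2\\s-2&1&s-2\\s-3&1&1\end{pmatrix}.$$

Use (5.1) with $a_i=i$ and $t_p=0$, where $(i_p)$ is any two-sided concatenation of the words $12$ and $123$. The transitions $(i,m)=(i_p,i_{p+1})$ are $(1,2)$, $(2,1)$, $(2,3)$, and $(3,1)$. Compared with section 5.1, the only new equation is

$$y_{p+1}^\top B(s_p)z_{p+1}=0.\tag{5.3}$$

It holds because $B_{im}(i)=0$ for each of the four transitions.

The left sides of (5.2) acquire the terms $\dot t_pB(i)e_i$ and $\dot t_pB(i)^\top e_i$. Let $D_i^+$ be the pseudoinverse of $D_i=M(i,0)$. For any choice of $\dot t_p$, these equations have a solution which, up to terms that depend only on $r$ and are bounded by $C\|r\|$, is

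$$\dot s_p=-\dot t_pB_{ii}(i),\qquad \dot z_p=-\dot t_pD_i^+B(i)e_i,\qquad \dot y_{p+1}=-\dot t_pD_i^+B(i)^\top e_i.$$

Substitution into the linearization of (5.3) gives

$$\alpha_{im}\dot t_p+\beta_{im}\dot t_{p+1}=q_p,\qquad |q_p|\le C\|r\|,\tag{5.4}$$

where, with $B'=dB/ds$,

$$\alpha_{im}=[B(i)D_i^+B(i)]_{im}+B_{ii}(i)B'_{im},\qquad \beta_{im}=[B(i)D_m^+B(m)]_{im}.$$

The pairs $(\alpha_{im},\beta_{im})$ are as follows.

| $(i,m)$ | $(1,2)$ | $(2,1)$ | $(2,3)$ | $(3,1)$ |
|---|---|---|---|---|
| $n=4$ | $(0,\frac12)$ | $(-\frac12,-\frac13)$ | $(-\frac12,-1)$ | $(-1,-\frac13)$ |
| $n=3$ | $(0,-1)$ | $(1,1)$ | $(1,1)$ | $(2,2)$ |

Every $\beta_{im}$ is nonzero, and the transition with $\alpha_{12}=0$ occurs at least once in any three sweeps. Solving (5.4) forward from each such transition gives $|\dot t_p|\le C\|r\|$.

For $n=4$, the remaining residual is orthogonal to $(1,s_p,0)$, $(1,s_{p+1},0)$, and $(0,0,1)$, so it vanishes. For $n=3$, the residual in the $t$-mode has first entry zero by compatibility and second entry zero by (5.4). The residual in the $s$-mode then vanishes as in section 5.1. This proves (R2). Concatenations of $121212$ and $123123$ supply the $2^N$ separated chains.

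**Type $(2,1,2,1)$.** Take the modes in the order $y,(1,s),z,(1,t)$, and let

$$M(s,t)=\operatorname{diag}(t-s,\ 3s-t-2,\ 3s-t+2),$$

with rows indexed by $0,+1,-1$. Let $(\omega_p)$ be any two-sided concatenation of the sign words $(+,-)$ and $(+,+,-)$. Put

$$y_p=e_{\omega_p},\qquad z_p=e_0,\qquad s_p=t_p=2\sum_{i\ge0}3^{-i-1}\omega_{p-i}.$$

Then $3s_p=s_{p-1}+2\omega_p$. Hence $M(s_p,t_p)z_p=0$ and $M(s_p,t_{p-1})y_p=0$. The equations in the other two modes hold because $M$ is diagonal. So these are null chains.

No three consecutive signs agree, so $\frac13\le\omega_ps_p\le\frac{23}{27}$. It follows that $|s_p-s_{p-1}|$ is bounded away from zero. So are the two nonzero diagonal entries of each of $M(s_p,t_p)$ and $M(s_p,t_{p-1})$. The linearized equations at the $y$- and $z$-steps are

$$M(s_p,t_p)\dot z_p+(\dot t_p-\dot s_p)e_0=r^y_{p+1},\qquad M(s_p,t_{p-1})\dot y_p+(3\dot s_p-\dot t_{p-1})e_{\omega_p}=r^z_p.$$

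Bounded choices of $\dot z_p$ and $\dot y_p$ solve all but one component of each equation. Eliminating $\dot t$ from the remaining two leaves $3\dot s_p-\dot s_{p-1}=q_p$ with $|q_p|\le2\|r\|$. A geometric series gives a bounded solution.

The residual in each of the $s$- and $t$-modes is orthogonal to two independent vectors, so (R2) holds. Three copies of the first word and two copies of the second give distinct blocks of length six. Their concatenations supply the separated chains.

### 5.3. The general case

**Lemma 5.1.** *The existence of a seed is preserved by the following operations on its type:*

1. *a cyclic permutation of the entries;*
2. *splitting an entry into two adjacent nonnegative entries with the same sum;*
3. *adding $1$ to each of two different entries.*

*Proof.* The first operation only reindexes the chains.

For the others, write $x_j=(1,w_j)$. The tensor corresponds to a polynomial $f(w^{(1)},\dots,w^{(k)})$ that is affine in each block. The equation $g_j=0$ says that $f$ and its gradient in the block of $w_j$ vanish at $(w_{j-k+1},\dots,w_j)$.

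Encode $r_j$ by $\phi_j=\langle r_j,x_j\rangle$ and the vector $\psi_j$ of its entries after the first. Compatibility becomes

$$\phi_j-\phi_{j-1}=\langle\psi_j,w_j-w_{j-k}\rangle.\tag{5.5}$$

Condition (R2) asks for bounded variations of the $w_j$ that produce the variations $\phi_j$ of $f$ and $\psi_j$ of these gradients.

For the second operation, split a block as $w=(w',w'')$, keeping the same $f$ and the same chains. Since $f$ is jointly affine in $(w',w'')$, its gradients in these blocks depend on neither of them. The gradient equations are therefore unchanged, and $f$ still vanishes at the new intermediate point. Given compatible data for the split system, discard the intermediate $\phi$ and solve the original system. The intermediate variation of $f$ is then correct, because both it and the discarded value are determined by (5.5).

For the third operation, add a variable $a$ to one block and a variable $b$ to the other. Replace $f$ by $f+ab$, and set $a=b=0$ along the chains. The old equations and their linearizations are unchanged. The new equations hold, and their linearizations prescribe each $\dot a_p$ and each $\dot b_p$ exactly once. They contribute nothing to (5.5), so (R2) persists.

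In all cases the coordinate $s$ is retained, and with it (R1) and the other properties of a seed. □

*Proof of Theorem 3.8.* We construct a seed for every nonexceptional interior type by induction on $d$. Zero entries may be ignored, since splitting restores them. The interior types with $d\le4$ are $(1,1,1)$ and $(1,1,1,1)$, both exceptional.

If $d=5$ or $6$, all entries are at most $2$. Apart from the exceptional type $(2,2,2)$, every such type comes from $(2,2,1)$, $(2,2,1,1)$, or $(2,1,2,1)$ by splitting and cyclic permutation.

Let $d\ge7$. The cyclic permutations of $(3,3,2)$ are covered by section 5.2. For any other type, let $m_1\ge m_2\ge m_3$ be the three largest entries, and subtract $1$ from $m_1$ and $m_2$. The new maximum is $\max(m_1-1,m_3)$. We have $2(m_1-1)<d-2$. Also $2m_3<d-2$, because $d\ge\max(7,3m_3)$. So the new type is interior.

Its sum is at least $5$, and it can equal $(2,2,2)$ only if the original entries were $3,3,2$. Thus it is not exceptional. The induction hypothesis and the third operation give the required seed. □

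### 5.4. An example with exact entropy

**Proposition 5.2.** *For almost all $T\in\mathbb R^{n\times n\times2}$, the following holds, where $\nu$ is the number of real eigenvalues of the pencil formed by the two slices of $T$. If $\nu\le1$, then $L(T)<\infty$ and $h(T)=0$. If $\nu\ge2$, then $L(T)=\infty$ and $h(T)=\log(\nu-1)$.*

*Proof.* A generic pencil has simple finite eigenvalues, so a change of bases puts it in the form of section 5.1. If $\nu\le1$, there is no null chain, and Lemmas 2.1 and 3.2 apply.

If $\nu\ge2$, the null chains form a regular family indexed by the sequences in $\nu$ symbols without immediate repetition. The shift on these sequences has entropy $\log(\nu-1)$, so Lemma 2.1 gives the upper bound.

In each mode the chains use only $\nu$ lines. For almost every change of bases, no two of these lines are orthogonal. By Fubini's theorem, the same is true for almost every $T$ in its given bases. Lemma 3.7 then applies with $T_0=T$. It gives runs that follow any prescribed finite itinerary $i_0,\dots,i_N$ without immediate repetition, as closely as desired. There are $\nu(\nu-1)^N$ such itineraries, which gives the lower bound, and (R1) gives $L(T)=\infty$. □
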